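# Depth Efficiency of Tensorial Mixture Models from a Single Diagonal Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem on Tensorial Mixture Models says that the prior tensor of a deep model has exponential CP-rank for almost all weights, with or without weight sharing. Existing proofs design special weights for every layer, and then follow a matrix up through the network. We show that neither step is needed. If the weights above the input layer are positive, and each pair of sibling inputs copies its hidden parent, then the relevant matrix is diagonal with a positive diagonal. This gives the full theorem in a few lines, with no Kronecker products and no layer-by-layer rank argument. The same proof covers every fixed positive choice of the upper weights.

## 1 Introduction

A basic question about deep generative models is whether shallow ones can imitate them at a reasonable cost. For Tensorial Mixture Models (TMMs), Sharir, Tamari, Cohen and Shashua [8] showed that they almost never can. The prior tensor of a deep TMM typically has exponential CP-rank, and this rank bounds from below the width of an equivalent shallow model. Their theorem carries the depth efficiency result of Cohen, Sharir and Shashua [5] over to weights that are probability vectors.

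The proof in [8], like the simplified proof of the unconstrained result by Bentkamp, Blanchette and Klakow [2], reduces the problem to finding one good setting of the weights. Most of the work then goes into constructing this setting and verifying it by induction over the layers (see sec. 5).

We remove that work by reading the model as a mixture. The only thing we need to know about the upper layers is that they give positive probability to every assignment of the lowest hidden variables. If the inputs copy those variables, the odd inputs always equal the even inputs, and their joint probability table is diagonal. For a tree with four leaves, this observation appears in the phylogenetic work of Allman and Rhodes [1].

The complete proof consists of the expansion in sec. 2.2 and three short steps in sec. 3. Sec. 4 gives further consequences, on which the proof does not rely.

## 2 The Prior Tensor as a Mixture

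### 2.1 The Hierarchical Factorization and Its Parameter Space

Let $N=2^L$ with $L\ge1$, and put $n:=N/2$. Fix positive integers $M,r_0,\ldots,r_{L-1}$, set $r_L:=1$, and write $[k]:=\{1,\ldots,k\}$. The model has two kinds of parameters:

- *leaf vectors* $\mathbf a^{0,i,\alpha}\in\mathbb R^M$, for $i\in[N]$ and $\alpha\in[r_0]$;
- *upper weights* $\mathbf a^{l,j,\gamma}\in\mathbb R^{r_{l-1}}$, for $l\in[L]$, $j\in[N/2^l]$ and $\gamma\in[r_l]$.

Starting from $\phi^{0,i,\alpha}:=\mathbf a^{0,i,\alpha}$, the Hierarchical Tucker (HT) factorization of [8] defines

$$\phi^{l,j,\gamma}=\sum_{\alpha=1}^{r_{l-1}}a^{l,j,\gamma}_\alpha\;\phi^{l-1,2j-1,\alpha}\otimes\phi^{l-1,2j,\alpha},\qquad \mathcal A:=\phi^{L,1,1}.\tag{1}$$

The *prior tensor* $\mathcal A$ has order $N$ and dimension $M$ in each mode. In [8] it is written $\mathcal A^y$, where the class $y$ selects the top weight vector. Its *CP-rank* is the least number of tensors $\mathbf v^1\otimes\cdots\otimes\mathbf v^N$, with arbitrary real factors, that sum to it.

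Under the *simplex constraints*, every parameter vector has non-negative entries that sum to one. The model is *shared* if, in every layer $l\geq 0$, the vector $\mathbf a^{l,j,\gamma}$ does not depend on the location $j$. In both the shared and the unshared model, the parameter space is a product of simplices. As in [8], we use all but the last entry of each vector as *free coordinates*, and equip the space with Lebesgue measure in these coordinates.

### 2.2 Multiplying Out the Factorization

Expand eq. 1 by the distributive law. A term of the result is obtained by choosing a summation index $h_{l,j}\in[r_{l-1}]$ at each node $(l,j)$ with $l\in[L]$. This index becomes the last superscript of the node's two children, and all combinations of indices occur. With $h_{L+1,1}:=1$, the coefficient of the term is $\prod_{l,j}a^{l,j,h_{l+1,\lceil j/2\rceil}}_{h_{l,j}}$. Its leaf vectors depend only on the lowest indices $z:=(h_{1,1},\ldots,h_{1,n})$. Collecting the terms by $z$ gives

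$$\mathcal A=\sum_{z\in[r_0]^n}p(z)\,\bigotimes_{j=1}^{n}\left(\mathbf a^{0,2j-1,z_j}\otimes\mathbf a^{0,2j,z_j}\right).\tag{2}$$

Each $p(z)$ is a non-empty sum of products of entries of the upper weights. Hence **if these entries are positive, then $p(z)>0$ for every $z$.**

In the latent tree description of the model, eq. 2 is the law of total probability: $z_j$ is the hidden parent of leaves $2j-1$ and $2j$, and $p$ is the joint distribution of these parents.

## 3 Proof for the Depth Efficiency of Tensorial Mixture Models

We now prove theorem 1 of [8] in full.

**Theorem 1.** *Let $r:=\min\{r_0,M\}$. Under the simplex constraints, the tensor $\mathcal A$ of eq. 1 has CP-rank at least $r^{N/2}$ for all parameters outside a set of measure zero. This holds for both the unshared and the shared model.*

Apart from elementary linear algebra, we use one textbook fact: *a real polynomial on $\mathbb R^D$ that is not identically zero is non-zero almost everywhere* (see [3], or the short proof in app. A).

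**Proof.** Let $B=B(\mathcal A)$ be the $r^n\times r^n$ matrix

$$B_{x,y}:=\mathcal A_{x_1,y_1,\ldots,x_n,y_n},\qquad x,y\in[r]^n .$$

*Step 1: it suffices that $\det B\neq0$.* A summand $\mathbf v^1\otimes\cdots\otimes\mathbf v^N$ of $\mathcal A$ contributes $\big(\prod_j v^{2j-1}_{x_j}\big)\big(\prod_j v^{2j}_{y_j}\big)$ to $B_{x,y}$, which is a matrix of rank at most one. So the CP-rank of $\mathcal A$ is at least $\operatorname{rank}B$.

*Step 2: $\det B\ne0$ at one point.* Take any positive upper weights, say uniform ones, and let $\mathbf a^{0,i,\alpha}$ be the standard basis vector $\mathbf e_{\min\{\alpha,r\}}$. This point obeys the simplex constraints and is shared. In each term of eq. 2, the two vectors of each pair are now the same basis vector, so $B_{x,y}=0$ for $x\neq y$. All terms are non-negative, and the term $z=x$ gives $B_{x,x}\ge p(x)>0$. Thus $B$ is diagonal and invertible.

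*Step 3: $\det B\ne0$ almost everywhere.* In either model, $\det B$ is a polynomial in the free coordinates. By step 2 it is not identically zero, so it vanishes only on a set of measure zero. ∎

If all entries of the parameter vectors are treated as free coordinates, the same proof gives the unconstrained theorem of [5].

The statement about distributions also follows directly. Given mixing components $f_1,\ldots,f_M$, the density of the deep TMM is

$$P(\mathbf x_1,\ldots,\mathbf x_N)=\sum_{d_1,\ldots,d_N=1}^M\mathcal A_{d_1,\ldots,d_N}\prod_{i=1}^N f_{d_i}(\mathbf x_i).$$

A shallow TMM with $Z$ channels computes a sum of $Z$ product functions $\prod_i q_i(\mathbf x_i)$.

**Corollary 1.** *Let $f_1,\ldots,f_M\in L^2(\mathbb R^s)$ be linearly independent densities. Draw the parameters of the deep model, shared or not, from a distribution with a density in the free coordinates. With probability one, $P$ is at positive $L^2$ distance from the set of sums of fewer than $r^{N/2}$ product functions with factors in $L^2(\mathbb R^s)$.*

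**Proof.** Choose $g_1,\ldots,g_M\in L^2(\mathbb R^s)$ with $\langle f_d,g_{d'}\rangle=\delta_{dd'}$. For $F\in L^2((\mathbb R^s)^N)$, define the tensor $T(F)_{d_1,\ldots,d_N}:=\langle F,\prod_i g_{d_i}(\mathbf x_i)\rangle$. The map $T$ is linear and continuous. It sends $P$ to $\mathcal A$, and product functions to tensors of CP-rank at most one. By step 1, the continuous function $F\mapsto\det B(T(F))$ vanishes on the set in question, and hence on its closure. By step 3, it is almost surely non-zero at $P$. ∎

## 4 Locating the Exceptional Parameters

Step 2 uses nothing about the upper layers except that $p>0$. We may therefore freeze $p$ and apply step 3 to the leaf vectors alone, which proves the following.

**Claim 1.** *Let $N=2n$ be any positive even integer, and let $p$ be any positive function on $[r_0]^n$. For almost all leaf vectors in the simplex, shared or not, the tensor of eq. 2 has CP-rank at least $r^{N/2}$.*

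In particular, the bound survives any change to the architecture above the lowest hidden variables, provided that $p$ stays positive.

In two cases, "almost all" can be replaced by a condition that is easy to test. Let $U_i$ be the $M\times r_0$ matrix with columns $\mathbf a^{0,i,1},\ldots,\mathbf a^{0,i,r_0}$.

**Claim 2.** *Suppose that the upper weights are positive and that every $U_i$ has rank $r$.*

*(a) If $r_0\le M$, then the CP-rank of $\mathcal A$ is exactly $r^{N/2}$.*

*(b) If the leaf vectors are shared, then the CP-rank of $\mathcal A$ is at least $r^{N/2}$.*

Part (a) shows that theorem 1 is tight when $r_0\le M$. App. B contains the proof, and an example showing that this test is insufficient for unshared models with $r_0>M$.

## 5 Related Works

The theorem originates with Cohen, Sharir and Shashua [5]. They arrange $\mathcal A$ as a matrix by splitting its modes into odd and even, and show by induction that the rank of such a matrix grows from layer to layer almost everywhere. This uses the Kronecker product and measure-theoretic arguments for both the base and the inductive step. Step 1 above is their lower bound on the CP-rank, applied to a submatrix.

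Sharir et al. [8] reduce the problem to a single parameter setting, through a lemma on the minors of polynomial matrices. They take basis vectors at the leaves, a uniform distribution on $r$ channels in the first layer, and point masses in the later layers. They then compute the rank of each intermediate matricization by induction, again with Kronecker products. Our leaf vectors are essentially theirs. Cohen and Shashua [6] use a similar approach for general partitions of the inputs, and Levine et al. [7] relate such ranks to cuts in a tensor network.

The simplest earlier proof we know of is that of Bentkamp, Blanchette and Klakow [2], developed for a formalization of the unconstrained theorem. Working with the determinant of one fixed submatrix, as we do, is due to them. They show that it is non-zero by evaluating a specially designed network, by induction over its depth. Our simplification lies in this part of the argument. We keep the single determinant, but design no upper weights and evaluate no intermediate tensor. The recursion in eq. 1 is only multiplied out, and all that we retain about its coefficients is their sign.

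The idea behind step 2 comes from phylogenetics. In the proofs of their theorem 2 and lemma 6, Allman and Rhodes [1] observe that on a four-leaf tree, copying along the pendant edges and positive internal parameters produce a diagonal flattening. They use this to identify tree topologies, and treat larger trees through their four-leaf subtrees. We apply the observation to all $N/2$ sibling pairs at once.

Casanellas and Fernández-Sánchez [4] and Snyman, Fox and Bryant [9] determine the ranks of general flattenings of Markov models on trees. The latter assume equal state spaces and positive, invertible transition matrices, and argue by induction over disjoint paths. Claim 2(a) overlaps with their result, and they note the four-leaf case of the factorization in app. B. Theorem 1 and its proof place no restriction on the widths $M,r_0,\ldots,r_{L-1}$.

## 6 Summary

A deep TMM with positive weights is a mixture in which every assignment of the lowest hidden variables occurs. When sibling leaves copy these variables, the joint table of the odd and even leaves is diagonal and invertible. Its determinant is therefore a non-zero polynomial in the parameters, and depth efficiency follows for shared and unshared models at once.

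## Appendix A: The Zero Set of a Polynomial

For completeness, we recall the standard proof of the fact used in sec. 3. A non-zero constant has no zeros, which settles $D=0$. For $D\ge1$, view the polynomial as a polynomial in its last variable. One of its coefficients is a non-zero polynomial in the other $D-1$ variables, and by induction on $D$ it is non-zero almost everywhere. For almost every value of these variables, there are thus only finitely many roots in the last one. The zero set is closed, hence measurable, and by Fubini's theorem it has measure zero. ∎

## Appendix B: Proof for the Explicit Rank Conditions

**Proof of claim 2.** Let $[\mathcal A]$ be defined as $B$ was, but with $x,y$ ranging over all of $[M]^n$. As in step 1, its rank is at most the CP-rank of $\mathcal A$. Reading eq. 2 entry by entry gives

$$[\mathcal A]=U\Lambda V^{\top},\qquad U_{x,z}=\prod_{j=1}^n a^{0,2j-1,z_j}_{x_j},\qquad V_{y,z}=\prod_{j=1}^n a^{0,2j,z_j}_{y_j},$$

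where $\Lambda$ is diagonal with the positive entries $p(z)$. The matrix $U$ is the Kronecker product of $U_1,U_3,\ldots,U_{N-1}$, and $V$ is that of $U_2,U_4,\ldots,U_N$. Rank is multiplicative under this product, so both have rank $r^n$.

(a) Here $r=r_0$, so $U$ and $V$ have left inverses, and $\operatorname{rank}[\mathcal A]=\operatorname{rank}\Lambda=r^n$. Conversely, eq. 2 is a CP decomposition with $r^n$ terms.

(b) Here $U=V$, so $[\mathcal A]=(U\Lambda^{1/2})(U\Lambda^{1/2})^\top$. This matrix has the same rank as $U\Lambda^{1/2}$, namely $r^n$. ∎

For the remaining case, take $N=M=2$, $r_0=3$, a uniform top vector, and

$$U_1=\begin{pmatrix}1&0&1/2\\0&1&1/2\end{pmatrix},\qquad U_2=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix}.$$

Both matrices have rank $r=2$, yet

$$\mathcal A=\tfrac13\,U_1U_2^\top=\begin{pmatrix}1/3&1/6\\1/3&1/6\end{pmatrix}$$

has rank one. So for unshared models with $r_0>M$, positive upper weights and full-rank leaf matrices do not imply the bound at every point.
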